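# Solution of tubular convex programs and hierarchies via second order differential equation system without synchronization

Claude

*Autonomous unpublished manuscript*

*Abstract.* We study the Fletcher–Reeves type second order system of Hajba and Kovács for a convex programming problem in $\mathbb R^n$. Assume that the problem is solvable, that the friction is bounded and at least 1, and that the data are continuously differentiable and tubular, as analytic and smooth piecewise linear-quadratic convex functions are. Then neither Slater's condition nor any relation between the penalty and regularization coefficients is needed. The trajectories converge to the minimal norm solution once the first coefficient tends to infinity, the second tends to zero, and the weight of the regularizing term is not integrable. We prove this for hierarchies with any number of levels, and for every constant positive friction if the weights are nonincreasing and locally Lipschitz. For hierarchies tubularity is the exact condition: every non-tubular smooth convex function causes failure in a hierarchy whose other members are linear or quadratic. Rates of convergence and two discrete versions are also given.

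*2020 Mathematics Subject Classification:* Primary 34D05; Secondary 90C25, 90C29, 65K05

*Keywords:* second order differential equation, convex programming, hierarchical minimization, penalty function, Tikhonov regularization, tubular function, Lyapunov-type methods

## 1. INTRODUCTION

A differential equation can select a particular minimum point by means of terms that act on different time scales. For one convex function and a Tikhonov term the mechanism is well understood (Attouch and Czarnecki [3], Cominetti et al. [10]). Essentially, the coefficient of this term has to vanish without being integrable.

Penalized constraints add a third scale, and the coefficients are then usually *synchronized*. Continuing the work of Kovács [13], Hajba and Kovács [12] considered the system

$$\ddot x+\gamma(t)\dot x+\alpha(t)\nabla_xF(x+\dot x,t)=0,\qquad F=f+A(t)P+\tfrac12\lambda(t)\|\cdot\|^2,\tag{1.1}$$

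where $P$ is a penalty function of degree $p>1$. They proved convergence to the minimal norm solution of a Slater-regular convex program. Their hypotheses include $\inf\gamma>1$, monotonicity of the parameters, boundedness of $\alpha A$, and

$$A^{1/(p-1)}\lambda\to\infty,\qquad \frac{\dot\alpha}{\alpha^2\lambda}\to0,\qquad \frac{\dot\lambda}{\alpha\lambda^2}\to0,\qquad \frac{\dot A}{\alpha\lambda^2}\to0.\tag{1.2}$$

They pointed out that such conditions become more involved with each additional parameter.

The same difficulty appears throughout hierarchical minimization. With two levels and a bounded solution set, the distance to that set tends to zero under weak assumptions (Cabot [7], Solodov [16]). For more levels Cabot [7] adapts the scales to the functions. Attouch and Czarnecki [4] and Attouch et al. [2] obtain convergence to a point from summability conditions that tie the parameters to the data. Such a condition is also used by Qu et al. [14], who combine inertia, penalty and regularization.

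These conditions come from the two usual Lyapunov functions. The distance to a fixed solution produces the error term $\min_X f-\inf(f+AP)$, where $X$ is the feasible set, and this term must be small compared with $\lambda$. The distance to the moving minimum point of $F(\cdot,t)$ is useful only if that point moves slowly.

In this paper we ask for which functions it is enough that each weight be negligible compared with the preceding one. In finite dimension the answer is the class of *tubular* functions. For continuously differentiable data we prove the following.

- For a solvable tubular hierarchy of any depth, the trajectories converge to a solution if consecutive weight ratios tend to zero and the last weight is not integrable (Proposition 1). For bounded $\gamma\ge1$ the weights may oscillate. For nonincreasing, locally Lipschitz weights every constant $\gamma>0$ is allowed. In particular, Slater's condition and all of (1.2) can be dropped for tubular programs (Corollary 1).
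- This statement fails if any non-tubular convex function is added to the class (Proposition 2).
- Suppose also that the solution is unique, $\gamma\ge1$ is bounded, and the weights obey power bounds. Then for piecewise linear-quadratic data the error obeys the same power bound as the weight ratios, whatever the depth. For subanalytic tubular data it decays like some power of $t$ (Proposition 3).

The theorem of [12] also covers non-tubular programs, so it is not contained in ours.

Tubularity was introduced by Champion [8] to prove convergence of the path of exact minimum points in penalty methods. The closest dynamical results are those of Baillon and Cominetti [5] for linear programs and of Cominetti and Courdurier [9] for quasi-analytic ones. They concern steepest descent with one penalty parameter. From [5, 8, 9] we take the idea of translating along the solution set from a relative interior point. For least squares problems, the limit of exact minimum points under widely separated weights is the layered solution of Vavasis and Ye [17].

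The new tool is Lemma 2. It constructs arbitrarily small convex sets whose distance functions are Lyapunov functions for *all* sufficiently separated weights at once.

## 2. MATHEMATICAL PRELIMINARIES

All convex functions below are finite everywhere. We write $B$ for the closed unit ball and $B(x,\eta)=x+\eta B$. For a nonempty compact convex set $K$, let $\pi_K$ be the projection onto $K$ and $d_K$ the distance from $K$. All points of the segment $[\pi_Kz,z]$ have the same projection. The function $\frac12d_K^2$ is convex, and its gradient $z-\pi_Kz$ is 1-Lipschitz.

### 2.1. CP problems and hierarchies

Let $f,g_1,\dots,g_m$ be convex on $\mathbb R^n$. The convex programming (CP) problem is

$$f(x)\to\min_{x\in X},\qquad X=\{x: g_i(x)\le0,\ i=1,\dots,m\}.\tag{2.1}$$

An affine equation is written as two inequalities. The solution set is denoted by $X_*$, and the penalty function is

$$P=\frac1p\sum_{i=1}^m(g_i^+)^p,\qquad g_i^+=\max\{g_i,0\},\quad p>1.\tag{2.2}$$

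A *hierarchy* is a list $(f_1,\dots,f_q)$ of convex functions. Its solution sets are

$$X_0=\mathbb R^n,\qquad X_j=\operatorname*{argmin}_{X_{j-1}}f_j .$$

If $\bar x\in X_r$, then induction on $j$ gives

$$X_r=\{y: f_j(y)=f_j(\bar x),\ j=1,\dots,r\}.\tag{2.3}$$

If $X_*\ne\emptyset$, the hierarchy $(P,f,\frac12\|\cdot\|^2)$ has $X_1=X$ and $X_2=X_*$, and $X_3$ consists of the minimal norm solution.

For positive weights $w=(w_j)$ put $\Phi_w=\sum_jw_jf_j$. We call $w$ *$\kappa$-separated* if $w_{j+1}\le\kappa w_j$ for all $j$.

### 2.2. Tubular functions

We use the notion of Champion [8] in the following form. A convex function $h$ is *tubular* if, whenever $h$ is constant on a segment $[c-v,c+v]$, there is $\varepsilon>0$ such that

$$h(y+sv)=h(y)\qquad\text{for }\|y-c\|\le\varepsilon,\ |s|\le\varepsilon.$$

For differentiable $h$ this says that $\langle\nabla h,v\rangle=0$ near $c$.

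A function is *piecewise linear-quadratic* (PLQ) if $\mathbb R^n$ is a finite union of polyhedra on each of which it is a polynomial of degree at most 2. Near any point $c$, a continuously differentiable convex PLQ function has the form

$$h(c+y)=h(c)+\langle\nabla h(c),y\rangle+Q(y).\tag{2.4}$$

Here $Q\ge0$ is a continuously differentiable convex PLQ function on $\mathbb R^n$, positively homogeneous of degree 2. This holds because the polyhedra containing $c$ coincide with cones near $c$.

The following elementary lemma shows the extent of the tubular class.

**Lemma 1.** *The following convex functions are tubular:*

1. *real analytic functions, strictly convex functions, and continuously differentiable PLQ functions;*
2. *compositions of a tubular function with an affine map, and finite maxima of tubular functions;*
3. *sums of convex functions that are analytic, polyhedral, or continuously differentiable PLQ;*
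4. *the penalty function (2.2), if all $g_i$ are tubular.*

*Proof.* Let the function in question be constant on $S=[c-v,c+v]$, where $v\neq0$.

(1) A convex function that is constant on a line is constant on every parallel line [15, Corollary 8.6.1]. In the analytic case we apply this to the function itself. In the PLQ case (2.4) gives $\langle\nabla h(c),v\rangle=0$ and $Q(\pm v)=0$, and we apply it to $Q$. For a strictly convex function no such $S$ exists.

(2) The first assertion is immediate. Let $h=\max_i h_i$. The functions with $h_i(c)<h(c)$ can be discarded near $c$. Each remaining $h_i$ attains its maximum over $S$ at the midpoint, so it is constant on $S$.

(3) Every summand is affine on $S$. By adding linear functions whose sum is zero, we make every summand constant on $S$ without changing its type. Now (1) and (2) apply.

(4) Every $(g_i^+)^p$ is affine on $S$. Since $s^p$ is increasing and strictly convex for $s\ge0$, the function $g_i^+$ is constant on $S$. It is tubular by (2). $\square$

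### 2.3. Traps

A *trap* of the hierarchy $(f_1,\dots,f_r)$ is a triple $(K,\kappa,\varphi)$, where $K$ is a nonempty compact convex set, $0<\kappa\le1$, and $\varphi\ge0$ is continuous, such that:

**T1)** $\Phi_w(z)-\Phi_w(\pi_Kz)\ge w_r\varphi(z)$ for all $z$ and all $\kappa$-separated $w$;

**T2)** if $\varphi(z)=0$, then $f_j(z)=f_j(\pi_Kz)$ for $j=1,\dots,r$.

By T1, $\varphi$ vanishes on $K$. The weaker inequality $\Phi_w\circ\pi_K\le\Phi_w$ is the classical criterion for invariance of $K$ under the gradient flow of $\Phi_w$ (Brézis [6]).

**Lemma 2.** *Let $\eta>0$.*

1. *If $f_1,\dots,f_{r-1}$ are tubular and $X_r=\{x_*\}$, then there is a trap with $x_*\in K\subset B(x_*,\eta)$ and $\varphi=c\,d_K$ for some $c>0$.*
2. *If $f_1,\dots,f_r$ are tubular and $\bar x\in X_r$, then there is a trap with $K\subset B(\bar x,\eta)$.*

*In both cases $K$ can be taken of the form $y+T_1B+\dots+T_rB$ with linear maps $T_j$.*

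*Proof.* We use induction on $r$, in all dimensions simultaneously. Both statements are trivial in dimension zero.

*Step 1: statement (2) for $r-1$ implies statement (1) for $r$.* Put $\rho=\eta/2$. For each $0<\delta\le\rho$ take a trap $(D,\kappa',\psi)$ of $(f_1,\dots,f_{r-1})$ with $D\subset B(x_*,\delta)$. If $r=1$, take $D=\{x_*\}$, $\kappa'=1$ and $\psi=0$; this starts the induction. Let $\Sigma=\{y:d_D(y)=\rho\}$. We claim that for small $\delta$

$$y\in\Sigma,\ \ \psi(y)=0\quad\Longrightarrow\quad f_r(y)>f_r(\pi_Dy).\tag{2.5}$$

Otherwise there are counterexamples along a sequence $\delta\to0$. Their projections tend to $x_*$, and a subsequence of them tends to a point $\bar y$ with $\|\bar y-x_*\|=\rho$. By T2, $f_j(\bar y)=f_j(x_*)$ for $j<r$. Moreover $f_r(\bar y)\le f_r(x_*)$. Hence $\bar y\in X_r$, a contradiction.

Fix $\delta$ for which (2.5) holds. The relatively open sets

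$$\{y\in\Sigma:\ M\psi(y)+f_r(y)-f_r(\pi_Dy)>0\}$$

increase with $M$ and cover the compact set $\Sigma$. So there are $M\ge1$ and $c>0$ such that the expression in braces is at least $c\rho$ on all of $\Sigma$. Put $\kappa=\min\{\kappa',1/M\}$. For $\kappa$-separated $w$, property T1 of $D$ gives

$$\Phi_w(y)-\Phi_w(\pi_Dy)\ge c\rho\,w_r\qquad(y\in\Sigma).\tag{2.6}$$

Let $K=D+\rho B$, so that $x_*\in K\subset B(x_*,\eta)$. If $z\notin K$, then $y=\pi_Kz$ is the point of $\Sigma$ on the segment $[\pi_Dz,z]$. The slopes of a convex function do not decrease along a segment. Thus (2.6) yields

$$\Phi_w(z)-\Phi_w(y)\ge cw_r\|z-y\|.$$

This is T1 with $\varphi=c\,d_K$, and T2 is clear.

*Step 2: statement (1) for $r$ implies statement (2) for $r$.* Choose $\hat x$ in the relative interior of $X_r$ with $\|\hat x-\bar x\|\le\eta/2$. Let $N$ be the linear span of $X_r-\hat x$. Put $V=\hat x+N^\perp$, and let $\Pi$ be the orthogonal projection onto $V$.

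Take a basis $(v_i)$ of $N$ with $\hat x\pm v_i\in X_r$. Each $f_j$ is constant on $X_r$, so tubularity applies at $\hat x$ in each direction $v_i$. Changing one coordinate at a time, we get $f_j(y+a)=f_j(y)$ for $y$ near $\hat x$ and small $a\in N$. A local minimum of a convex function on $y+N$ is global. Hence there is $0<\delta\le\eta/2$ such that

$$f_j(y+a)\ge f_j(y)\qquad\text{for }y\in B(\hat x,2\delta),\ \text{all }a\in N,\ j\le r.\tag{2.7}$$

The restrictions of the $f_j$ to $V$ are tubular. Their solution sets are $X_j\cap V$, and $X_r\cap V=\{\hat x\}$. Statement (1), applied in $V$, gives $K\subset V\cap B(\hat x,\delta)$, $\kappa$ and $c$ such that

$$\Phi_w(y)-\Phi_w(\pi_Ky)\ge cw_rd_K(y)\qquad(y\in V)\tag{2.8}$$

for all $\kappa$-separated $w$.

For $z\in\mathbb R^n$ put

$$k=\pi_Kz=\pi_K\Pi z,\qquad \tau=\frac{\delta}{\max\{\delta,d_K(\Pi z)\}},\qquad z'=k+\tau(z-k),\qquad y'=\Pi z'.$$

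Then $\pi_Ky'=k$ and $d_K(y')=\min\{\delta,d_K(\Pi z)\}$. In particular $y'\in B(\hat x,2\delta)$. Define the continuous function

$$\varphi(z)=\sum_{j=1}^r\big(f_j(z')-f_j(y')\big)+c\,d_K(y').$$

Every term is nonnegative by (2.7). Since $w_j\ge w_r$, inequality (2.8) gives $\Phi_w(z')-\Phi_w(k)\ge w_r\varphi(z)$. By convexity,

$$\Phi_w(z)-\Phi_w(k)\ge\tau^{-1}\big(\Phi_w(z')-\Phi_w(k)\big)\ge w_r\varphi(z).$$

This is T1. If $\varphi(z)=0$, then $\Pi z\in K$, so $z'=z$ and $y'=k$. The vanishing of the remaining terms is T2.

Finally, Step 1 adds to the set one ball of the current space, and Step 2 leaves the set unchanged. This gives the stated form of $K$. $\square$

We combine the two cases in one assumption.

**A($r$):** $X_r\neq\emptyset$, the functions $f_1,\dots,f_{r-1}$ are tubular, and either $f_r$ is tubular or $X_r$ is a single point.

The next lemma is a variant of Opial's argument. It holds for sequences as well as for curves.

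**Lemma 3.** *Assume A($r$). Suppose that for every trap of $(f_1,\dots,f_r)$ the function $d_K(z(t))$ has a finite limit and $\liminf_{t\to\infty}\varphi(z(t))=0$. Then $z(t)$ converges to a point of $X_r$.*

*Proof.* Let $\bar x\in X_r$. For each $\eta>0$, Lemma 2 gives a trap with $K\subset B(\bar x,\eta)$. The functions $d_K$ and $\|\cdot-\bar x\|$ differ by at most $\eta$. Hence $\|z(t)-\bar x\|$ has a finite limit, and the set of cluster points of $z$ is compact.

For each of these traps there is a cluster point $y_\eta$ with $\varphi(y_\eta)=0$. By T2, $f_j(y_\eta)\to f_j(\bar x)$ as $\eta\to0$. So by (2.3) some cluster point $y$ belongs to $X_r$. The limit of $\|z(t)-y\|$ exists by the first part of the proof, and it must be zero. $\square$

## 3. MINIMIZING PROPERTY OF THE FLETCHER–REEVES TYPE SYSTEM ASSOCIATED WITH A HIERARCHY

### 3.1. Construction of the system

Let $f_1,\dots,f_q$ be convex and continuously differentiable, and let $\gamma,w_1,\dots,w_q$ be positive continuous functions on $[t_0,\infty)$. We consider

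$$\ddot x+\gamma(t)\dot x+\nabla_x\Phi(x+\dot x,t)=0,\qquad \Phi(x,t)=\sum_{j=1}^qw_j(t)f_j(x).\tag{3.1}$$

The system (1.1) corresponds to the hierarchy $(P,f,\frac12\|\cdot\|^2)$ with weights $(\alpha A,\alpha,\alpha\lambda)$. The Euler scheme of (3.1) with unit step has momentum coefficient $1-\gamma$. So positive momentum, as in the Fletcher–Reeves iteration, corresponds to $\gamma<1$.

With $z=x+\dot x$, the system (3.1) takes the averaging form (compare Attouch et al. [1])

$$\dot x=z-x,\qquad \dot z=(\gamma-1)(x-z)-\nabla_x\Phi(z,t).\tag{3.2}$$

### 3.2. Asymptotic behaviour of the trajectories

The following proposition is our main result.

**Proposition 1.** *Assume that*

1. *$w_{j+1}(t)/w_j(t)\to0$ for $j<q$, and $\int_{t_0}^\infty w_1\,dt=\infty$;*
2. *A($r$) holds, where $r$ is the largest index with $\int_{t_0}^\infty w_r\,dt=\infty$;*
3. *one of the following conditions holds:*
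   - *a) $\gamma$ is bounded and $\gamma\ge1$;*
   - *b) $\gamma$ is a positive constant, and the weights are nonincreasing and locally Lipschitz.*

*Then, for arbitrary initial values,*

1. *the system (3.1) has a unique solution on $[t_0,\infty)$;*
2. *$x(t)$ converges to a point of $X_r$, and $\dot x(t)\to0$;*
3. *if $w_1$ is bounded, then also $\ddot x(t)\to0$.*

*Proof.* The right hand side of (3.2) is continuous. By monotonicity of $\nabla_x\Phi$ it is one-sided Lipschitz in $(x,z)$, locally uniformly in $t$. Peano's theorem and Gronwall's lemma therefore give a unique global forward solution.

Fix a trap $(K,\kappa,\varphi)$ of $(f_1,\dots,f_r)$. We consider only times so large that $(w_1,\dots,w_r)$ is $\kappa$-separated. Let $L$ bound all $\|\nabla f_j\|$ on $K$, so that $f_j(y)-f_j(\pi_Ky)\ge-Ld_K(y)$. The function $e=L\sum_{j>r}w_j$ is integrable. Convexity and T1 give, for all $y$,

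$$\langle\nabla_x\Phi(y,t),y-\pi_Ky\rangle\ge\Phi(y,t)-\Phi(\pi_Ky,t)\ge w_r\varphi(y)-e\,d_K(y).\tag{3.3}$$

We show in both cases that

$$d_K(z(t))\ \text{has a finite limit},\qquad \int^\infty w_r\varphi(z)\,dt<\infty.\tag{3.4}$$

*Case a).* Put $a=d_K(z)$, $b=d_K(x)$ and $\Gamma=\sup\gamma$. The functions $a$ and $b$ are locally Lipschitz, and the relations below hold almost everywhere. Since $x(t+s)=(1-s)x(t)+sz(t)+o(s)$, convexity of $d_K$ gives $\dot b\le a-b$.

Let $R=w_r\varphi(z)/a$ where $a>0$, and $R=0$ where $a=0$. Where $a>0$ we have $\nabla d_K(z)=(z-\pi_Kz)/a$ and $\langle\nabla d_K(z),x-z\rangle\le b-a$. Where $a=0$ we have $\dot a=0$. Hence (3.2) and (3.3) give

$$\dot a\le\Gamma(b-a)^+-R+e.$$

Put $M=\max\{a,b\}$ and $U=a+\Gamma M$. We have $\dot M=\dot b$ where $b>a$, and $\dot M=\dot a$ where $b\le a$. Therefore

$$\dot M\le-(b-a)^++e,\qquad \dot U\le-R+(1+\Gamma)e.\tag{3.5}$$

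So the nonnegative functions $M$ and $U$ have finite limits, and $R$ is integrable. Then $a=U-\Gamma M$ has a finite limit too. Since $w_r\varphi(z)=aR$, (3.4) follows.

*Case b).* We may assume that $f_j(0)=0$, so that $f_j(y)\ge-C\|y\|$ for some constant $C$. Put

$$H=\Phi(z,t)+\frac{1+\gamma}2\|\dot x\|^2,\qquad D=\|\ddot x\|^2+\gamma\|\dot x\|^2,\qquad G=\nabla_x\Phi(z,t).$$

From $G=-\ddot x-\gamma\dot x$ and $\dot z=\dot x+\ddot x$ we obtain

$$\dot H=-D+\sum_j\dot w_jf_j(z)\le-D+C\|z\|\sum_j|\dot w_j|.\tag{3.6}$$

Let $W=\frac12d_K^2$ and $u=x+\dot x/\gamma$. Then $\dot u=-G/\gamma$ and $u-z=(1/\gamma-1)\dot x$. The gradient of $W$ is 1-Lipschitz, and $\|G\|\|\dot x\|$ is at most a constant multiple of $D$. So (3.3) gives a constant $C_1$ with

$$\frac d{dt}W(u)\le-\frac1\gamma\big(w_r\varphi(z)-e\,d_K(z)\big)+C_1D.\tag{3.7}$$

Consider $E=W(u)+(C_1+1)H+C_2$. The sum $W(u)+\|\dot x\|^2$ grows at least quadratically in $\|z\|$, while $\Phi(z,t)$ is bounded below by a fixed multiple of $-\|z\|$. We can thus choose the constant $C_2$ so that $E\ge1+\|z\|$. The functions $|\dot w_j|$ are integrable. Hence (3.6) and (3.7) give

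$$\dot E\le-\frac1\gamma w_r\varphi(z)-D+e_1E$$

with an integrable $e_1\ge0$.

By Gronwall's lemma $E$ is bounded, and $w_r\varphi(z)$ and $D$ are integrable. In particular $\dot x,\ddot x\in L^2$, so $\dot x\to0$ and $u-z\to0$. By (3.7) the derivative of $W(u)$ has an integrable upper bound, so $W(u)$ converges. This proves (3.4).

*Conclusion.* Since $\int^\infty w_r\,dt=\infty$, (3.4) implies $\liminf\varphi(z(t))=0$. By Lemma 3, $z(t)\to\bar x\in X_r$. The equation $\dot x=z-x$ now gives $x\to\bar x$ and $\dot x\to0$. Finally,

$$\nabla_x\Phi(z,t)=w_1\big(\nabla f_1(z)+o(1)\big),\qquad \nabla f_1(\bar x)=0,$$

which proves the last statement. $\square$

**Corollary 1.** *Let $f,g_1,\dots,g_m$ be convex, continuously differentiable and tubular, and let $X_*\ne\emptyset$. Let $\alpha,A,\lambda$ be positive continuous functions with*

$$A(t)\to\infty,\qquad\lambda(t)\to0,\qquad\int_{t_0}^\infty\alpha\lambda\,dt=\infty.\tag{3.8}$$

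*Assume 3a), or assume 3b) for the weights $\alpha A,\alpha,\alpha\lambda$. Then every trajectory of (1.1) converges to the minimal norm solution of (2.1), and $\dot x\to0$. If $\alpha A$ is bounded, then $\ddot x\to0$.*

*Proof.* By Lemma 1, $P$ is tubular. Apply Proposition 1 with $q=r=3$. $\square$

*Remark 1.* Under assumptions 1, 2 and 3b), with globally Lipschitz gradients, the second conclusion of Proposition 1 also holds for the heavy ball system $\ddot x+\gamma\dot x+\nabla_x\Phi(x,t)=0$.

To see this, take $z=x$, $H=\Phi(x,t)+\frac12\|\dot x\|^2$ and $D=\gamma\|\dot x\|^2$ in Case b). Then (3.6) remains true. Convexity and the descent lemma give

$$\langle G,u-\pi_Ku\rangle\ge\Phi(u,t)-\Phi(\pi_Ku,t)-C\|u-x\|^2.$$

So (3.7) holds with $u$ in place of $z$. The same Gronwall argument proves (3.4) for $u$. By Lemma 3, $u$ converges to a point of $X_r$, and $\dot x=\gamma(u-x)$ gives the conclusion.

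### 3.3. Necessity of tubularity

**Proposition 2.** *Let $h$ be a continuously differentiable convex function on $\mathbb R^n$ that is not tubular. Then there is a hierarchy $(f_1,\dots,f_q)$ with $q\le n+2$ such that*

1. *$f_{q-1}=h$, the other members are convex polynomials of degree at most 2, and $X_q$ is a single point $x_*$;*
2. *for every constant $\gamma>0$ and all initial values, there are positive, nonincreasing, Lipschitz weights with $w_{j+1}/w_j\to0$ and $\int_{t_0}^\infty w_q\,dt=\infty$ for which the trajectory of (3.1) does not converge to $x_*$.*

*Proof.* After a translation, $h$ is constant on a segment $[-v,v]$, and there are points $y_k\to0$ with $\langle\nabla h(y_k),v\rangle\ne0$. Passing to a subsequence and changing the sign of $v$ if necessary, we make these numbers positive.

Write $x=s(x)v+b(x)$ with $b(x)\perp v$, and put $b_k=b(y_k)$. We may assume that $|s(y_k)|<1/2$. Then $b_k\ne0$, because $\langle\nabla h,v\rangle$ vanishes on the segment.

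Along a further subsequence there are orthonormal vectors $e_1,\dots,e_l\perp v$ such that

$$b_k=\sum_{i=1}^l\beta_{ik}e_i,\qquad\beta_{ik}>0,\qquad\beta_{1k}\to0,\qquad\beta_{i+1,k}/\beta_{ik}\to0.$$

Indeed, take $e_1=\lim b_k/\|b_k\|$ and subtract the components along $e_1$. Repeat this with the remainders until they vanish along a subsequence. There are at most $n-1$ steps.

Consider the hierarchy

$$\Big(\tfrac12\|b(x)\|^2,\ -\langle e_1,x\rangle,\ \dots,\ -\langle e_l,x\rangle,\ h(x),\ \tfrac12\|x-v\|^2\Big).$$

Its first $l+1$ solution sets equal the line $\mathbb Rv$. On this line $h$ is minimal at every point of $[-v,v]$. Hence $x_*=v$.

For the weights $(1,\beta_{1k},\dots,\beta_{lk},\varepsilon,\varepsilon^2)$ the weighted sum is, up to a constant,

$$\tfrac12\|b(x)-b_k\|^2+\varepsilon h(x)+\tfrac12\varepsilon^2\|x-v\|^2.$$

We claim that for fixed $k$ and all small $\varepsilon$ its minimum point lies outside $B(v,\|v\|/2)$. Otherwise these points have a cluster point $\bar y$ in that ball as $\varepsilon\to0$. The components of the optimality condition orthogonal and parallel to $v$ give

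$$b(\bar y)=b_k,\qquad\langle\nabla h(\bar y),v\rangle=0.$$

But $s(\bar y)\ge1/2>s(y_k)$. Convexity along $b_k+\mathbb Rv$ then gives $\langle\nabla h(\bar y),v\rangle\ge\langle\nabla h(y_k),v\rangle>0$, a contradiction.

Choose such an $\varepsilon_k\le\beta_{lk}/k$. Denote the weight vector by $w^k$ and the minimum point by $\bar x_k$. After passing to a subsequence, every component of $w^k$ is nonincreasing in $k$.

Now define $w(t)$ in stages. At stage $k$ keep $w(t)=w^k$ for a time at least $\varepsilon_k^{-2}$, and until $\|x(t)-\bar x_k\|\le\|v\|/4$. This takes finite time, by Proposition 1 applied to the single strongly convex function $\Phi_{w^k}$. Then pass linearly to $w^{k+1}$ in unit time.

Convex combinations of $\kappa$-separated vectors are $\kappa$-separated, so these weights have all the required properties. At the end of each holding period, $\|x(t)-v\|\ge\|v\|/4$. $\square$

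Propositions 1 and 2 together characterize tubularity. A continuously differentiable convex function is tubular if and only if it can be placed anywhere in a solvable hierarchy of tubular functions without creating a need for synchronization.

*Example.* Tubularity cannot simply be omitted from Corollary 1 either, even under Slater's condition. On $\mathbb R^2$ let $h(x)=\frac12\|x\|^2$ for $\|x\|\le1$, and $h(x)=\|x\|-\frac12$ otherwise. Consider

$$f(x)=h(x)-x_1-x_2\to\min,\qquad x_2\le0.$$

Here $X_*=[1,\infty)\times\{0\}$. The derivative of $f+AP$ in $x_1$ vanishes only on $X_*$, and there its derivative in $x_2$ equals $-1$. So $f+AP$ has no minimum point. For fixed $A$, the minimum point of $F$ therefore tends to infinity as $\lambda\to0$. The construction in stages gives parameters satisfying (3.8) with an unbounded trajectory.

### 3.4. Rate of convergence

We first make Lemma 2 quantitative.

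**Lemma 4.** *Let $f_1,\dots,f_q$ be continuously differentiable, convex and subanalytic. Let $f_1,\dots,f_{q-1}$ be tubular and $X_q=\{x_*\}$. Then there are $N\ge1$ and $c_0>0$ such that for every small $\eta>0$ there is a trap with*

$$x_*\in K\subset B(x_*,\eta),\qquad\kappa=c_0\eta^N,\qquad\varphi=c_0\eta^Nd_K.$$

*If all $f_j$ are PLQ, one can take $N=1$.*

*Proof.* When $\varphi$ is a multiple of $d_K$, it is enough to verify T1 on a neighbourhood of $K$. Convexity along $[\pi_Kz,z]$ then extends it to all $z$.

The restrictions of the $f_j$ to $B(x_*,2)$ are definable in the o-minimal structure $\mathbb R_{\rm an}$. This structure is polynomially bounded, so a positive definable function on $(0,1]$ exceeds some power $\eta^N$ near zero (see [11]).

For $\eta\le1$ consider the numbers $\theta\in(0,1]$ with the following property: some set $K=y+T_1B+\dots+T_qB$ with $x_*\in K\subset B(x_*,\eta)$ satisfies T1 on $B(x_*,2)$ with $\kappa=\theta$ and $\varphi=\theta d_K$. This property is preserved when $\theta$ decreases. It is expressed by a first order formula, because $K$ ranges over a semialgebraic family. The supremum of these $\theta$ is therefore a definable function of $\eta$, and it is positive by Lemma 2. This proves the first assertion.

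Now let the $f_j$ be PLQ, and translate $x_*$ to $0$. By (2.4), $f_j=f_j(0)+\ell_j+Q_j$ near $0$, with $\ell_j$ linear. Consider the tubular hierarchy

$$(\ell_1,Q_1,\ell_2,Q_2,\dots,\ell_q,Q_q).\tag{3.9}$$

We claim that its solution set after $2j$ levels is the cone $C_j=\{\ell_i=Q_i=0,\ i\le j\}$, and that $C_j$ coincides with $X_j$ near $0$. Suppose this holds for $j-1$. Optimality of $0$ gives $\ell_j\ge0$ on $C_{j-1}$. Since also $Q_j\ge0$, both assertions follow for $j$. In particular $C_q=\{0\}$.

By Lemma 2, (3.9) has a trap $(K_0,\kappa_0,c\,d_{K_0})$ with $0\in K_0\subset B$. For $\|y\|\le2$ and small $\eta$,

$$\Phi_w(\eta y)-\Phi_w(0)=\sum_j\big(\eta w_j\ell_j(y)+\eta^2w_jQ_j(y)\big).$$

The $2q$ weights on the right are $\kappa_0$-separated if $\eta\le\kappa_0$ and $w$ is $\kappa_0\eta$-separated. So for $K=\eta K_0$ and $\|z\|\le2\eta$,

$$\Phi_w(z)-\Phi_w(\pi_Kz)\ge c\eta^2w_q\,d_{K_0}(z/\eta)=c\eta\,w_q\,d_K(z).$$

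Take $c_0=\min\{c,\kappa_0\}$. $\square$

**Proposition 3.** *Assume the hypotheses of Lemma 4 and condition 3a). Suppose that for some $\mu>0$ and $0\le\nu<1$*

$$w_{j+1}(t)/w_j(t)=O(t^{-\mu})\quad(j<q),\qquad\liminf_{t\to\infty}t^\nu w_q(t)>0.$$

*Then the trajectories of (3.1) satisfy*

1. *$\|x(t)-x_*\|=O(t^{-\sigma})$ for some $\sigma>0$;*
2. *$\|x(t)-x_*\|=O(t^{-\mu})$ if all $f_j$ are PLQ.*

*Proof.* Take $N$ from Lemma 4, and choose $\sigma>0$ with $N\sigma\le\mu$ and $(N-1)\sigma\le1-\nu$. If $N=1$, take $\sigma=\mu$. Fix $\eta_0$ such that Lemma 4 applies to all $\eta\le\eta_0$. Put

$$\eta_k=2^{-\sigma k}\eta_0,\qquad s_k=2^kT,\qquad\Delta=\max\{\|x-x_*\|,\|z-x_*\|\}.$$

If $T$ is large, then $\Delta(T)\le2\eta_0$ by Proposition 1. Moreover, for every $k$ the weights are then $c_0\eta_{k+1}^N$-separated on $[s_k,\infty)$.

Suppose that $\Delta(s_k)\le2\eta_k$. On $[s_k,s_{k+1}]$ use the function $U$ of (3.5) for the trap of radius $\eta_{k+1}$. Now $e=0$, so $U$ is nonincreasing, and

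$$U\le2(1+\Gamma)\eta_k,\qquad\Delta\le U+\eta_{k+1}.\tag{3.10}$$

Where $a>0$, (3.5) gives $\dot U\le-c_0\eta_{k+1}^Nw_q$. Where $a=0$, we have $\dot a=0$ and $\dot M\le-M$ almost everywhere, so $\dot U\le-U$. Together with (3.10) this yields

$$\dot U\le-\min\{1,c_1\eta_k^{N-1}s_k^{-\nu}\}\,U,$$

where $c_1>0$ does not depend on $k$ or $T$. By the choice of $\sigma$,

$$U(s_{k+1})\le2(1+\Gamma)\eta_k\exp\big(-\min\{T,c_1\eta_0^{N-1}T^{1-\nu}\}\big).$$

For $T$ large enough, independently of $k$, this is at most $\eta_{k+1}$. Hence $\Delta(s_{k+1})\le2\eta_{k+1}$. By induction (3.10) holds on every interval, and so $\Delta(t)=O(t^{-\sigma})$. $\square$

The order in the second statement is attained. In $\mathbb R^q$, $q\ge2$, take $f_1=\frac12x_1^2$ and $f_j=\frac12x_j^2+x_{j-1}$ for $j\ge2$. Let $\gamma=1$ and $w_j=t^{-(j-1)\mu}$ with $(q-1)\mu<1$. Then $x_*=0$ and $\dot z_1=-z_1-t^{-\mu}$, so $x_1(t)\sim-t^{-\mu}$.

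### 3.5. Iterative versions

Lemmas 2 and 3 do not use differentiability. They apply to the proximal method studied by Cabot [7], and to a normalized Euler scheme of (3.1) with constant momentum.

**Proposition 4.** *Let the convex functions $f_1,\dots,f_q$, possibly nonsmooth, satisfy A($q$). Let $\Phi_k=\sum_jw_{jk}f_j$, where $w_{1k}=1$, $w_{jk}>0$ and $w_{j+1,k}/w_{jk}\to0$. Let $\tau_k>0$ and $\sum_k\tau_kw_{qk}=\infty$. Then each of the following iterations converges to a point of $X_q$:*

1. *$x_{k+1}=\operatorname{argmin}_x\{\tau_k\Phi_k(x)+\frac12\|x-x_k\|^2\}$;*
2. *provided that $0\le\beta<1$ and $\sum_k\tau_k^2<\infty$,*
$$x_{k+1}=x_k+v_k,\qquad v_{k+1}=\beta v_k-\frac{\tau_k\xi_k}{\max\{1,\|\xi_k\|\}},\qquad\xi_k\in\partial\Phi_k(x_{k+1}).$$

*Proof.* Fix a trap and put $W=\frac12d_K^2$. For large $k$ and every $\xi\in\partial\Phi_k(x_{k+1})$, property T1 gives

$$\langle\xi,\nabla W(x_{k+1})\rangle\ge w_{qk}\varphi(x_{k+1}).$$

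(1) Take $\xi=(x_k-x_{k+1})/\tau_k$. Convexity of $W$ gives

$$W(x_{k+1})\le W(x_k)-\tau_kw_{qk}\varphi(x_{k+1}),$$

and Lemma 3 applies.

(2) Put $\gamma=1-\beta$, $\alpha_k=\tau_k/\max\{1,\|\xi_k\|\}$ and $u_k=x_k+v_k/\gamma$. Then

$$u_{k+1}=u_k-\alpha_k\xi_k/\gamma,\qquad u_k-x_{k+1}=\beta v_k/\gamma.$$

Since $\|v_{k+1}\|\le\beta\|v_k\|+\tau_k$, the sequence $\|v_k\|$ is square summable. As $\nabla W$ is 1-Lipschitz,

$$W(u_{k+1})\le W(u_k)-\frac{\alpha_k}\gamma w_{qk}\varphi(x_{k+1})+C\big(\tau_k\|v_k\|+\tau_k^2\big).$$

Thus $W(u_k)$ converges, and so does $d_K(x_k)$. In particular $x_k$ and $\xi_k$ are bounded, so $\alpha_k\ge c\tau_k$ with some $c>0$. It follows that $\liminf\varphi(x_k)=0$, and Lemma 3 applies. $\square$

### 3.6. Admissible parameter functions

Let $p=2$ and $t\ge3$, and let the data be as in Corollary 1.

*Case 1.* Take $\alpha=t^{-a}$, $A=t^b$ and $\lambda=t^{-c}$. For bounded $\gamma\ge1$, Corollary 1 requires only

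$$b>0,\qquad c>0,\qquad a+c\le1.$$

If also $b\le a$, every constant $\gamma>0$ is admissible. The range given in [12, Section 3.3] requires $0<c<b\le a$ and $a+b+2c\le1$, which forces $c<1/4$. We may now take $a=b=c$ anywhere in $(0,1/2)$. For linear and convex quadratic programs with linear constraints, and bounded $\gamma\ge1$, Proposition 3 then gives $\|x(t)-x_*\|=O(t^{-c})$.

*Case 2.* For bounded $\gamma\ge1$ and $\alpha=1$, both of the choices

$$A=\ln\ln t,\quad\lambda=\frac1{t\ln t}\qquad\text{and}\qquad A=e^t(2+\sin e^t),\quad\lambda=\frac{2+\cos t^2}t$$

are admissible. In the first, $A\lambda\to0$. In the second, both coefficients oscillate with unbounded frequency.

*Case 3.* For a continuously differentiable hierarchy satisfying A($q$), the weights $w_j=t^{-(j-1)/q}$ give convergence for every constant $\gamma>0$. They depend only on the number of levels. If the data are PLQ, the solution is unique and $\gamma\ge1$, the error is $O(t^{-1/q})$.
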